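\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Io}{\mathrm{I_o}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf Kalman Filtering with Rare Packet Arrivals:\\ A Logarithmic Threshold and\\ Doubly Exponential Stability Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Shi, Anderson and Johansson showed that the error covariance of a Kalman filter returns infinitely often below a deterministic constant if the packet arrival rates are monotonic and $\sum_k p_k^{\,s}=\infty$, where $s$ is the observability index. We determine how far the exponent $s$ can be lowered before this constant explodes. Consider independent arrivals, unit noise covariances, and systems of order $n$ with entries in $\{0,\pm1,\pm2\}$ and no stable modes. Fix the least number $r\ge2$ of sampling instants that determine the state, and put $s_*=\ln n/\ln\frac{r}{r-1}$. For $s\ge s_*$ the constant is $\exp(n^{O(1)})$, although the observability index can be linear in $n$. For $r\le s\le s_*-7r\ln\ln n$ the constant is finite, but no such bound holds. If $s/s_*\to\alpha\in[1/2,1)$, its worst value is $\exp\exp(n^{1-\alpha+o(1)})$. For every fixed observability index of at least three, lowering the exponent by one can raise the constant from $O(n)$ to $\exp\exp(c\sqrt{n\ln n})$. When real entries are allowed and $s$ is fixed, twice an orthogonal matrix can force a constant of at least $\exp\exp(n^{1-o(1)})$. The upper bounds extend to $*$-mixing channels, with a dependence on the mixing gap.
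\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A remote estimator that receives few packets has to combine measurements taken far apart in time. An unstable plant amplifies the errors in the older ones. The attainable accuracy therefore depends both on how many measurements determine the state and on how far apart they must be.

Most work on Kalman filtering with packet losses concerns stationary channels. Sinopoli et al.~\cite{Sin} found a critical arrival rate for mean--square stability. Its value was studied in~\cite{Mo,Park}, where eigenvalues whose ratios are roots of unity emerge as the source of difficulty. Weak convergence was treated in~\cite{Kar}. Wu, Shi, Anderson and Johansson~\cite{Wu} allowed the arrival rate $p_k$ to vary with time and studied the sample paths of the error covariance $P_k$. They call the filter \emph{absolutely lower almost surely (a.s.) stable} if $\liminf_k\Tr(P_k)$ is a.s.\ below a deterministic constant. For monotonic rates, their Theorem~3(i) gives the sufficient condition
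\begin{equation}\label{eq:cond}
\sum_{k=1}^\infty p_k^{\,s}=\infty
\end{equation}
with $s=\Io$, the observability index. The exponent $\Io$ appears because their proof waits for $\Io$ consecutive packets.

Fewer packets may suffice if they are suitably spaced. It is elementary that $\Io$ can then be replaced by the least number $r$ of instants that determine the state, provided that any finite constant is acceptable. This paper asks what happens to the constant as $s$ decreases from $\Io$ to $r$.

Conditions for observability under irregular sampling are given in, e.g.,~\cite{Fus,Kra}. Baranowski~\cite{Bar} recently showed that optimal bounded--noise reconstruction can need $n^2$ samples of a scalar--output time--varying system, although $n$ samples determine its state. We are not aware of earlier bounds on the trade--off between the number of samples of a multi--output system and their spread in time. That trade--off governs our problem.

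\subsection{Model and Contribution}

We use the model of~\cite{Wu} with unit noise covariances. Let $\Gamma_s$ be the best stability constant that~\eqref{eq:cond} guarantees over independent channels with monotonic rates. To compare systems of growing order $n$, we first restrict the entries of the system matrices to $\{0,\pm1,\pm2\}$. For fixed $r\ge2$ we obtain the following results.

\begin{itemize}
\item The exponent can always be lowered to $\lceil s_*\rceil$, where $s_*=\ln n/\ln\frac{r}{r-1}$, while $\ln\Gamma_s$ stays polynomial in $n$. The same holds over $*$-mixing channels with a fixed mixing gap.

\item This is optimal up to an additive $O(\ln\ln n)$. If $s/s_*\to\alpha\in[1/2,1)$, the worst value of $\ln\ln\Gamma_s$ is $n^{1-\alpha+o(1)}$. For $\alpha<1/2$ we only locate it between $n^{1/2-o(1)}$ and $n^{1-\alpha+o(1)}$.

\item For each fixed $\Io\ge3$ there are systems with $r=2$ for which $\Gamma_{\Io}=O(n)$, whereas $\Gamma_{\Io-1}$ is finite and at least $\exp\exp(c\sqrt{n\ln n})$.

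\item Suppose instead that the dynamics are twice a real orthogonal matrix and the sensor has orthonormal rows. For each fixed $s\ge r$, the constant can then be at least $\exp\exp(n^{1-o(1)})$. For $s=r=2$ it can be at least $\exp\exp(cn)$.
\end{itemize}

Several ingredients have earlier sources. Greedy and random coverings by translates go back to Lorentz and Newman; see Bollob\'as, Janson and Riordan~\cite{BJR}. The closest linear result is due to Vrana and Zuiddam~\cite[Section~3.2]{VZ}. They use submodularity to bound the average intersection of subspaces over a whole finite group acting irreducibly. Our Lemma~\ref{lem:average} also uses submodularity, but averages over only polynomially many powers of an arbitrary invertible matrix. Lemma~\ref{lem:random} adapts the random universal sets of Alon, Bukh and Sudakov~\cite{ABS}. Combining cycles of prime lengths is a classical device~\cite{Lan,SM}, and Lemma~\ref{lem:gadget} encodes a short computation in a linear system in the manner of Valiant~\cite{Val}.

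\subsection{Paper Organization}

Section~\ref{sec:setup} sets up the problem and gives an example. Section~\ref{sec:upper} relates the stability constant to a window length and proves the upper bounds. Section~\ref{sec:lower} contains the lower bounds and the threshold. Section~\ref{sec:concl} concludes.

\textit{Notations}: $X'$ is the transpose of $X$, $\|X\|$ its spectral norm, and $\sigma_{\min}(X)$ its least singular value. The least eigenvalue of a symmetric $X$ is $\lambda_{\min}(X)$, and symmetric matrices are ordered by semidefiniteness. We write $\ZZ_q=\ZZ/q\ZZ$. An \emph{interval of length $L$} is a set of $L$ consecutive integers.

\section{Kalman Filtering with Rare Packet Arrivals}\label{sec:setup}

\subsection{The Filter}

Consider the system
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $n\ge2$ and $m\le n$. The noises are independent standard Gaussian vectors, independent of the Gaussian initial state. Throughout we assume the following.
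\begin{itemize}
\item[(A1)] \emph{The pair $(C,A)$ is observable, and $A$ has no eigenvalue in the open unit disc.}
\end{itemize}
In particular, $A$ is invertible. Let $\gamma_k=1$ if $y_k$ is received and $\gamma_k=0$ otherwise. The sequence $\{\gamma_k\}$ is independent of the plant. Starting from any $P_1\ge0$, the prediction error covariance satisfies $P_{k+1}=g(P_k)$ if $\gamma_k=1$, and $P_{k+1}=h(P_k)$ if $\gamma_k=0$, where
\[
h(X)=AXA'+I,\qquad g(X)=h(X)-AXC'(CXC'+I)^{-1}CXA'.
\]
We use two standard facts~\cite{Sin,Wu}. First, $g$ and $h$ are monotone, and $h(X)\ge g(X)\ge I$ for $X\ge0$. Second, given the arrivals, $\Tr(P_k)$ is at most the mean--square error of any predictor of $x_k$ based on the measurements received before time $k$.

\subsection{The Channels}

Put $p_k=\PP(\gamma_k=1)$. The channel assumptions are those of~\cite{Wu}.
\begin{itemize}
\item[(A2)] \emph{The channel is $*$-mixing. That is, there is a function $f$ with $f(j)\to0$ such that
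\[
|\PP(\mathcal A\cap\mathcal B)-\PP(\mathcal A)\PP(\mathcal B)|\le f(j)\PP(\mathcal A)\PP(\mathcal B)
\]
for all large $j$, all $k$, all $\mathcal A\in\sigma(\gamma_i:i\le k)$ and all $\mathcal B\in\sigma(\gamma_i:i\ge k+j)$.}
\item[(A3)] \emph{The sequence $\{p_k\}$ is monotonic.}
\end{itemize}
A \emph{mixing gap} is a positive integer $\mathrm N$ at which the inequality in (A2) holds with $f(\mathrm N)\le1/2$. An independent channel has mixing gap $1$.

\subsection{Problems of Interest}

\begin{definition}
For an integer $s\ge1$, the stability constant $\Gamma_s=\Gamma_s(C,A)$ is the infimum of all $c$ such that
\[
\PP\big(\liminf_{k\to\infty}\Tr(P_k)\le c\big)=1
\]
for every $P_1$ and every independent channel satisfying (A3) and~\eqref{eq:cond}.
\end{definition}

\begin{definition}
A finite set $S\subset\ZZ$ is observable if $\bigcap_{t\in S}\ker CA^t=\{0\}$. The sampling index $r$ is the least size of an observable set. For $s\ge r$, the window $L_s$ is the least length of an interval containing an observable set with at most $s$ elements.
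\end{definition}

Observability of a set is unchanged by translating the set or by multiplying $A$ by a nonzero scalar. The index $\Io$ is the least length of an observable interval. Hence $r\le\Io\le n$ and $L_{\Io}=\Io$. Both $\Gamma_s$ and $L_s$ are non--increasing in $s$. For $r\ge2$ we write
\[
\theta=1-\frac1r,\qquad s_*=\frac{\ln n}{\ln(1/\theta)},
\]
so that $n\theta^{s_*}=1$ and $1/4\le\theta^r\le1/e$.

We call $(C,A)$ an \emph{integer system} if all entries of $A$ and $C$ lie in $\{0,\pm1,\pm2\}$. It is a \emph{permutation system} if $A/2$ is a permutation matrix and the rows of $C$ are distinct rows of the identity. It is an \emph{orthogonal system} if $A/2$ is orthogonal and $CC'=I$. Permutation systems belong to both of the other classes. Our main object is
\[
\Gamma(n,r,s)=\max\{\Gamma_s(C,A):(C,A)\text{ is an integer system of order }n\text{ with sampling index }r\}.
\]

\subsection{Discussions}\label{sec:disc}

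The two indices can be far apart. A cyclic shift of $rq$ coordinates, of which $q$ consecutive ones are measured, has sampling index $r$ and $\Io=(r-1)q+1$.

The following permutation systems will be used repeatedly. Take a prime $q>r$ and a colouring $\chi:\ZZ_q\to\ZZ_r$. The \emph{ring} $\mathcal R(r,q,\chi)$ has coordinates indexed by $\ZZ_r\times\ZZ_q$. Its dynamics are $Ae_{(a,b)}=2e_{(a+1,b+1)}$, and its sensor reads the $q$ coordinates $(\chi(b),b)$. Thus $S$ is observable if and only if
\begin{equation}\label{eq:ring}
\text{for every }(a,b)\text{ there is }t\in S\text{ with }\chi(b+t)=a+t\text{ in }\ZZ_r.
\end{equation}

For example, let $r=2$ and $q\ge5$, and let $\chi$ be the indicator of $\{0,1\}$. No three consecutive values of $\chi$ alternate, so $\{0,1,2\}$ is observable. A pair $\{0,t\}$ is observable if and only if $\chi(b+t)=\chi(b)+t+1$ for all $b$. Iterating this identity $q$ times shows that $t$ is odd. Then $\chi$ has period $t$, so $q\mid t$. Conversely, every odd multiple of $q$ works.

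The direct sum of these rings for $q=5,7,11,13$ has $n=72$, $\Io=3$, $r=2$ and $L_2=5006$. Theorem~\ref{thm:window} below gives
\[
\Gamma_3\le6144,\qquad 10^{3000}<4^{5005}\le\Gamma_2<\infty.
\]
So this filter is absolutely lower a.s.\ stable over the independent channels with $p_k=k^{-1/3}$ and with $p_k=k^{-1/2}$. Over the first, $\Tr(P_k)\le6144$ infinitely often. Over the second, $\Tr(P_k)$ eventually stays above $10^{3000}$.

\section{The Upper Bounds}\label{sec:upper}

The first theorem shows that the window controls the stability constant.

\begin{theorem}\label{thm:window}
Let (A1) hold and let $s\ge r$.
\begin{itemize}
\item[(i)] We have $\sigma_{\min}(A)^{2(L_s-1)}\le\Gamma_s<\infty$. Over the independent channel with $p_k=k^{-1/s}$, the lower bound holds a.s.\ for $\liminf_k\Tr(P_k)$, for every $P_1$.
\item[(ii)] Integer systems satisfy $\Gamma_s\le(2n)^{6nL_s}$. Permutation systems satisfy $\Gamma_s\le\frac43\,4^{L_s}n$.
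\item[(iii)] There are $c_1,c_2>0$, depending on $A$, $C$ and $s$, such that
\[
c_1\rho^{2L_s}\le\Gamma_s(C,\rho A)\le c_2\rho^{2L_s}\qquad\text{for all }\rho\ge1.
\]
\end{itemize}
\end{theorem}

The second theorem shows that additional samples shorten the window quickly.

\begin{theorem}\label{thm:upper}
Let (A1) hold, let $s\ge r\ge2$, and put
\[
\ell=\min\big\{2^n,\ n^{\max\{4,\lfloor4n\theta^s\rfloor\}}\big\}.
\]
\begin{itemize}
\item[(i)] For any intervals $J_1,\dots,J_s$ of length $\ell$, there are $t_i\in J_i$ such that $\{t_1,\dots,t_s\}$ is observable. In particular, $L_s\le\ell$.
\item[(ii)] Let the channel satisfy (A2), (A3) and~\eqref{eq:cond}, with mixing gap $\mathrm N$. Then the filter is absolutely lower a.s.\ stable. For an integer system,
\[
\liminf_{k\to\infty}\Tr(P_k)\le(2n)^{6ns(\ell+\mathrm N)}\qquad\text{a.s.}
\]
\end{itemize}
\end{theorem}

\begin{remark}
The freedom to prescribe the intervals is what permits dependent channels. A $*$-mixing channel with constant positive rate may never deliver two consecutive packets. An example is $\gamma_k=\xi_k(1-\xi_{k-1})$, with independent fair bits $\xi_k$. An argument based on consecutive arrivals, as in~\cite{Wu}, does not apply to such a channel.
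\end{remark}

\subsection{Supporting Lemmas}

The first two lemmas pass from arrival rates to covariances.

\begin{lemma}\label{lem:arrivals}
\begin{itemize}
\item[(i)] Assume (A2), (A3) and~\eqref{eq:cond}, with mixing gap $\mathrm N$. Let $S\subset\{0,\dots,W-1\}$ have at most $s$ elements, any two of which differ by at least $\mathrm N$. Then a.s.\ there are infinitely many $k$ with $\gamma_{k+t}=1$ for all $t\in S$.
\item[(ii)] Consider the independent channel with $p_k=k^{-1/s}$. For each $W$, a.s.\ only finitely many intervals of length $W$ contain more than $s$ arrivals.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The sequence $\tilde p_k=\min\{p_k,p_{k+W}\}$ is monotonic, and $\sum_k\tilde p_k^{\,s}=\infty$. Hence $\sum_j\tilde p_{k_j}^{\,s}=\infty$ for $k_j=j(W+\mathrm N)$. Let $\mathcal E_j$ be the event that $\gamma_{k_j+t}=1$ for all $t\in S$. Applying (A2) between successive elements of $S$ gives $\PP(\mathcal E_j)\ge2^{-s}\tilde p_{k_j}^{\,s}$. Applying it between each $\mathcal E_j$ and the preceding events gives, for every $j_0$,
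\[
\PP\Big(\bigcap_{j\ge j_0}\mathcal E_j^c\Big)\le\prod_{j\ge j_0}\Big(1-\tfrac12\PP(\mathcal E_j)\Big)=0.
\]

(ii) The interval starting at $k$ contains more than $s$ arrivals with probability at most $\binom W{s+1}k^{-(s+1)/s}$. These probabilities are summable, so the first Borel--Cantelli lemma applies.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $S=\{t\in\{0,\dots,W-1\}:\gamma_{k+t}=1\}$.
\begin{itemize}
\item[(i)] If $S$ is not observable, then $\Tr(P_{k+W})\ge\lambda_{\min}(P_k)\,\sigma_{\min}(A)^{2W}$.
\item[(ii)] Suppose that $S$ contains an observable set $T$. For every $\rho\ge1$, the filter of $(C,\rho A)$ satisfies $\Tr(P_{k+W})\le c\rho^{2W}$, where $c$ depends only on $A$, $C$, $T$ and $W$. If $(C,A)$ is an integer system, one may take $c=(2n)^{6nW}$.
\item[(iii)] If $S$ is observable and $(C,A)$ is a permutation system, then $\Tr(P_{k+W})\le\frac43\,4^Wn$.
\end{itemize}
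\end{lemma}
\begin{proof}
(i) Choose $u$ with $\|u\|^2=\lambda_{\min}(P_k)$ and $CA^tu=0$ for all $t\in S$. Then $P_k\ge uu'$. For any vector $z$ we have $h(zz')\ge Azz'A'$, and $g(zz')=h(zz')$ if $Cz=0$. Monotonicity and induction give $P_{k+W}\ge(A^Wu)(A^Wu)'$.

(ii) Put $a=\max\{2n,\|A\|,\|C\|\}$ and $b=2a^{2W}$. For $t\in T$ we have $\rho^{-t}y_{k+t}=CA^tx_k+\eta_t$, where
\[
\eta_t=\rho^{-t}v_{k+t}+\sum_{j=0}^{t-1}\rho^{-1-j}CA^{t-1-j}w_{k+j}.
\]
Here $\mathbb E\|\eta_t\|^2\le n\sum_{i=0}^ta^{2i}\le2a^{2t+1}$, so $\sum_{t\in T}\mathbb E\|\eta_t\|^2\le b$. Let $G=\sum_{t\in T}(CA^t)'CA^t>0$. The least--squares estimate of $x_k$ from these scaled measurements has mean--square error at most $b/\lambda_{\min}(G)$.

Multiply this estimate by $(\rho A)^W$ to predict $x_{k+W}$. The process noise accumulated in $x_{k+W}$ since time $k$ has mean square at most $n\sum_{j<W}(\rho a)^{2j}\le(\rho a)^{2W}$. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we obtain
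\[
\Tr(P_{k+W})\le\rho^{2W}\big(b^2/\lambda_{\min}(G)+b\big).
\]
For an integer system, $a=2n$ and $\det G\ge1$. Since $\|G\|\le b$, it follows that $\lambda_{\min}(G)\ge b^{1-n}$. The bracket is then at most $b^{n+2}\le a^{3W(n+2)}\le a^{6nW}$.

(iii) Up to process noise, each coordinate of $x_{k+W}$ is $2^j$ times a coordinate measured $j\le W$ steps earlier. That measurement predicts it with error variance $4^j+(4^j-1)/3\le\frac43\,4^W$.
\end{proof}

The next lemma is the main step. It shows that one sample, chosen from a short interval, reveals at least a fraction $1/r$ of any subspace. This holds even if every observable set of size $r$ is exponentially long.

\begin{lemma}\label{lem:average}
For every subspace $X\subset\mathbb R^n$ and every $L\ge1$,
\begin{equation}\label{eq:average}
\sum_{t=0}^{L-1}\dim(CA^tX)\ge\Big(\frac Lr-\frac{n^2}2\Big)\dim X.
\end{equation}
Consequently, every interval of length $rn^3$ contains a $t$ with $\dim(X\cap\ker CA^t)\le(1-1/r)\dim X$.
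\end{lemma}
\begin{proof}
Denote the left side of~\eqref{eq:average} by $\Phi(X)$. The ratio $\Phi(X)/\dim X$ takes finitely many values on nonzero subspaces. Let $\mu$ be its minimum, attained at $X_0$, and put $\Psi(X)=\Phi(X)-\mu\dim X\ge0$.

Every linear map $M$ satisfies $M(X+Y)=MX+MY$ and $M(X\cap Y)\subset MX\cap MY$. Hence $\Psi(X+Y)+\Psi(X\cap Y)\le\Psi(X)+\Psi(Y)$. Since $\Psi\ge0$, this gives
\begin{equation}\label{eq:subadd}
\Psi(X+Y)\le\Psi(X)+\Psi(Y).
\end{equation}
Moreover,
\[
\Psi(AX)-\Psi(X)=\dim(CA^LX)-\dim(CX)\le\dim X.
\]
As $\Psi(X_0)=0$, we get $\Psi(A^iX_0)\le i\dim X_0$ for $i\ge0$. Put $U=\sum_{i=0}^{n-1}A^iX_0$. By~\eqref{eq:subadd},
\[
\Psi(U)\le\binom n2\dim X_0\le\frac{n^2}2\dim U.
\]

By the Cayley--Hamilton theorem, $U$ is invariant under $A$, so $A^tU=U$ for every integer $t$. If $T$ is an observable set of size $r$, the map $x\mapsto(CA^tx)_{t\in T}$ embeds $U$ in $(CU)^r$. Therefore
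\[
\frac Lr\dim U\le L\dim(CU)=\Phi(U)=\mu\dim U+\Psi(U)\le\Big(\mu+\frac{n^2}2\Big)\dim U.
\]
This proves~\eqref{eq:average}.

For the last assertion we may assume that $X\ne\{0\}$. Replacing $X$ by $A^{t_0}X$, we may also assume that the interval starts at $0$. If the assertion fails, then $r\dim(CA^tX)\le\dim X-1$ for $0\le t<rn^3$. With $L=rn^3$, inequality~\eqref{eq:average} gives $n^3\le\frac12n^2\dim X$, which is impossible.
\end{proof}

The last lemma is a standard use of compound matrices.

\begin{lemma}\label{lem:compound}
Let $Y$ be a subspace of dimension $d$ on which some $CA^\tau$ is injective. Then every interval of length $\binom nd$ contains a $t$ such that $CA^t$ is injective on $Y$.
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. Otherwise, let the columns of $B$ be a basis of $Y$, and choose a $d\times d$ minor of $CA^tB$ that is nonzero at $t=\tau$. By the Cauchy--Binet formula, this minor has the form $u'H^tv$, where $H$ is the $d$th compound of $A$. The matrix $H$ is invertible and has order $\binom nd$. By the Cayley--Hamilton theorem, $H^\tau$ is a linear combination of any $\binom nd$ consecutive powers of $H$. So the minor cannot vanish on the whole interval.
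\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}

Choose an observable set in $\{0,\dots,L_s-1\}$ with at most $s$ elements. By Lemma~\ref{lem:arrivals}(i) with $\mathrm N=1$, a.s.\ infinitely many of its translates are received. Parts (ii) and (iii) of Lemma~\ref{lem:cov}, with $W=L_s$, give all the upper bounds.

For the lower bounds, take the independent channel with $p_k=k^{-1/s}$, which satisfies (A3) and~\eqref{eq:cond}. Put $W=L_s-1$. By Lemma~\ref{lem:arrivals}(ii), a.s.\ every sufficiently late interval of length $W$ contains at most $s$ arrivals. By the definition of $L_s$, these do not form an observable set. Lemma~\ref{lem:cov}(i) and the inequality $P_k\ge I$ for $k\ge2$ prove (i).

For the system $(C,\rho A)$ and $k\ge3$, we have
\[
P_k\ge g(I)\ge\rho^2A(I+C'C)^{-1}A'.
\]
Lemma~\ref{lem:cov}(i) now gives a lower bound $c_1\rho^2\rho^{2(L_s-1)}$, which proves (iii). \hfill$\square$

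\subsection{Proof of Theorem~\ref{thm:upper}}

(i) First suppose that $\ell=n^{\max\{4,d\}}$, where $d=\lfloor4n\theta^s\rfloor$. Since $\ell\ge n^4\ge rn^3$, Lemma~\ref{lem:average} can be applied successively in $J_1,\dots,J_{s-r}$. It gives instants $t_i\in J_i$ such that $X=\bigcap_{i\le s-r}\ker CA^{t_i}$ satisfies
\[
\dim X\le n\theta^{s-r}\le4n\theta^s.
\]
Here $X=\mathbb R^n$ if $s=r$. Thus $\dim X\le d$.

Provisionally let $t_{s-r+1},\dots,t_s$ be the elements of an observable set of size $r$. We move them into their intervals one at a time. For such an index $i$, put $Y=\bigcap_{j\ne i}\ker CA^{t_j}\subset X$. The current set is observable, so $CA^{t_i}$ is injective on $Y$. Also $\binom n{\dim Y}\le n^d\le\ell$. By Lemma~\ref{lem:compound}, we can replace $t_i$ by an element of $J_i$ and keep the set observable. After $r$ replacements we are done.

If $\ell=2^n$, choose the first $s-r$ instants arbitrarily in their intervals. The same replacements work, because $\binom n{\dim Y}\le2^n$. In either case, taking all the $J_i$ equal gives $L_s\le\ell$.

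(ii) Apply (i) with $J_i$ starting at $(i-1)(\ell+\mathrm N)$. The resulting instants differ by at least $\mathrm N$. Now use Lemmas~\ref{lem:arrivals}(i) and~\ref{lem:cov}(ii) with $W=s(\ell+\mathrm N)$. \hfill$\square$

\section{The Lower Bounds and the Threshold}\label{sec:lower}

We now show how little Theorem~\ref{thm:upper} can be improved. By Theorem~\ref{thm:window}(i), each lower bound on $\Gamma_s$ below holds over the single independent channel $p_k=k^{-1/s}$. It therefore also limits any result for $*$-mixing channels.

\subsection{Main Results}

\subsubsection{Permutation Systems}

\begin{theorem}\label{thm:perm}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $s\ge r\ge2$, and suppose that
\[
K=\left\lfloor\frac1{2r}\min\left\{\frac{n\theta^s}{s^3\ln n},\ \sqrt{\frac n{\ln n}}\right\}\right\rfloor\ge1.
\]
Then some permutation system of order $n$ with sampling index $r$ satisfies
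\[
L_s\ge n^{K/s^2},\qquad \Gamma_s\ge4^{L_s-1}.
\]
\end{theorem}

The explosion can occur immediately below the exponent used in~\cite{Wu}.

\begin{theorem}\label{thm:step}
For every integer $\mathrm I\ge3$ there is $c>0$ such that, for all large $n$, some permutation system of order $n$ has $\Io=\mathrm I$, $r=2$, and
\[
\Gamma_{\Io}\le\tfrac43\,4^{\Io}n,\qquad \exp\exp\big(c\sqrt{n\ln n}\big)\le\Gamma_{\Io-1}<\infty.
\]
\end{theorem}

\subsubsection{The Threshold for Integer Systems}

\begin{theorem}\label{thm:threshold}
Fix $r\ge2$. There is $c>0$ such that the following statements hold as $n\to\infty$, with integers $s=s(n)\ge r$.
\begin{itemize}
\item[(i)] If $s\ge s_*$, then $\ln\Gamma(n,r,s)\le6n^5\ln(2n)$.
\item[(ii)] If $s\le s_*-7r\ln\ln n$, then $\ln\Gamma(n,r,s)\ge n^{c\ln n}$.
\item[(iii)] If $s/s_*\to\alpha\in[0,1)$, then
\[
n^{\min\{1/2,\,1-\alpha\}-o(1)}\le\ln\ln\Gamma(n,r,s)\le n^{1-\alpha+o(1)}.
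\]
In particular, $\Gamma(n,r,s)=\exp\exp(n^{1-\alpha+o(1)})$ for $1/2\le\alpha<1$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:landau}
For a permutation system, sampling instants can be reduced modulo the order of the permutation. By Landau's theorem~\cite{Lan}, this order is at most $\exp((1+o(1))\sqrt{n\ln n})$, and so is $L_s$. Hence, among permutation systems, the lower bound of Theorem~\ref{thm:step} is optimal up to $c$, and that of Theorem~\ref{thm:threshold}(iii) is optimal for every $\alpha\in[0,1)$.
\end{remark}

\subsubsection{Orthogonal Systems}

With real entries, Landau's bound is no longer an obstacle.

\begin{theorem}\label{thm:orth}
Fix $s\ge r\ge2$ and put $\kappa=\lfloor s^2/4\rfloor$. There is $c>0$ such that, for all large $n$, some orthogonal system of order $n$ with sampling index $r$ satisfies
\[
L_s\ge\exp\Big(\frac{cn}{(\ln n)^{\kappa-1}}\Big),\qquad 4^{L_s-1}\le\Gamma_s<\infty.
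\]
\end{theorem}

Theorem~\ref{thm:upper} gives $L_s\le2^n$. For fixed $s\ge r\ge2$, the largest window among real systems is therefore $\exp(n^{1-o(1)})$. For $s=r=2$ it is $2^{\Theta(n)}$.

\subsection{Supporting Lemmas}

All the examples are direct sums, in which both $A$ and $C$ are block diagonal. A set is observable for a direct sum if and only if it is observable for every summand. To reach a prescribed order we \emph{pad} with copies of the scalar system $A=2$, $C=1$. Padding does not change the observable sets.

\begin{definition}
Let $q$ be a prime. A system is $(s,q)$--blind if every observable set with at most $s$ elements contains two distinct elements that are congruent modulo $q$.
\end{definition}

\begin{lemma}\label{lem:crt}
Let $\mathcal Q$ be a nonempty finite set of primes. If a system has sampling index at most $s$ and has an $(s,q)$--blind summand for every $q\in\mathcal Q$, then
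\[
\ln L_s\ge\frac2{s^2}\sum_{q\in\mathcal Q}\ln q.
\]
\end{lemma}
\begin{proof}
Take an observable set with at most $s$ elements in an interval of length $L_s$. The product of its positive pairwise differences is at most $L_s^{s^2/2}$. This product is divisible by every $q\in\mathcal Q$.
\end{proof}

For $q\ge s$, call $\chi:\ZZ_q\to\ZZ_r$ \emph{$s$--universal} if, for all distinct $b_1,\dots,b_s\in\ZZ_q$ and all $a_1,\dots,a_s\in\ZZ_r$, there is $u\in\ZZ_q$ such that
\begin{equation}\label{eq:univ}
\chi(u+b_i)\ne a_i,\qquad i=1,\dots,s.
\end{equation}

\begin{lemma}\label{lem:rings}
A direct sum of rings $\mathcal R(r,q,\chi_q)$, over a nonempty finite set of primes $q>r$, has sampling index $r$. If $\chi$ is $s$--universal, then $\mathcal R(r,q,\chi)$ is $(s,q)$--blind.
\end{lemma}
\begin{proof}
A ring has $rq$ states and $q$ outputs, so at least $r$ instants are needed. Let $\tau$ be the product of the primes. The instants $0,\tau,\dots,(r-1)\tau$ vanish modulo each $q$ and run through all residues modulo $r$. They therefore satisfy~\eqref{eq:ring} for every ring.

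Now let $S$ consist of at most $s$ instants that are pairwise incongruent modulo $q$. Enlarge it to $s$ such instants $t_1,\dots,t_s$. Apply~\eqref{eq:univ} with $b_i=t_i\bmod q$ and $a_i=t_i\bmod r$. Then~\eqref{eq:ring} fails at $(0,u)$, so $S$ is not observable.
\end{proof}

\begin{lemma}\label{lem:random}
Let $r,s\ge2$. If $q\ge s^3\theta^{-s}\ln(rq)$, then an $s$--universal colouring $\chi:\ZZ_q\to\ZZ_r$ exists.
\end{lemma}
\begin{proof}
Choose the values of $\chi$ independently and uniformly, and fix the $a_i$ and $b_i$. Each translate of $\{b_1,\dots,b_s\}$ meets at most $s^2$ translates, itself included. We can therefore select at least $q/s^2$ pairwise disjoint translates. These satisfy~\eqref{eq:univ} independently, each with probability $\theta^s$. The probability that none does is strictly less than
\[
\exp(-\theta^sq/s^2)\le(rq)^{-s}.
\]
There are at most $(rq)^s$ choices of the $a_i$ and $b_i$, and a union bound completes the proof.
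\end{proof}

To control $\Io$ we also need to exclude long alternating words $0101\cdots$ and $1010\cdots$.

\begin{lemma}\label{lem:runs}
Fix $s\ge2$. For every large $q$ there is an $s$--universal colouring $\chi:\ZZ_q\to\ZZ_2$ in which no $s+1$ cyclically consecutive values alternate.
\end{lemma}
\begin{proof}
Put $B=16s$. Call a binary word of length $B$ \emph{admissible} if it begins and ends with $0$ and no $s+1$ consecutive letters alternate. Call the positions $3,\dots,B-2$ \emph{interior}.

Any values prescribed at between one and $s$ interior positions extend to an admissible word. To see this, put $0$ at both ends and start with the first prescribed value at position $2$. Within positions $2,\dots,B-1$, change the letter only when a prescription requires it. This makes at most $s-1$ changes. There is no change between positions $2$ and $3$, or between positions $B-2$ and $B-1$. So the word never changes $s$ times in succession.

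Cut $\ZZ_q$ into $\lfloor q/B\rfloor$ segments of length $B$ and a remainder. Fill the segments with independent uniformly random admissible words, and fill the remainder with zeros. Every junction reads $00$, so no $s+1$ consecutive values alternate.

Fix the $a_i$ and $b_i$. For large $q$, at most $4q/B+B\le q/(2s)$ positions are not interior to a segment. Hence at least $q/2$ translates of $\{b_1,\dots,b_s\}$ consist of interior positions. A translate meets at most $s$ segments, and a segment meets at most $sB$ translates. We can therefore select at least $q/(2s^2B)$ interior translates, no two of which meet a common segment.

By the extension property, the selected translates satisfy~\eqref{eq:univ} independently, each with probability at least $2^{-sB}$. The probability that none does is at most $e^{-cq}$, where $c>0$ depends only on $s$. Since $(2q)^se^{-cq}<1$ for large $q$, a union bound applies.
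\end{proof}

A ring spends $rq$ dimensions on the prime $q$. For fixed $s$, the next two lemmas obtain blindness with only a power of $\ln q$ dimensions. The first tests divisibility by $q$, by evaluating $1+z+\dots+z^{q-1}$ through repeated doubling.

\begin{lemma}\label{lem:gadget}
Let $q$ be an odd prime and $\nu=\lfloor\log_2q\rfloor$. On $F=\mathbb C^{3\nu}$ there are a unitary map $D$ with $D^q=I$ and a decomposition $F=U^+\oplus U^-$ such that
\[
D^tU^+\cap U^-\ne\{0\}\qquad\text{whenever }q\nmid t.
\]
\end{lemma}
\begin{proof}
Put $j_i=\lfloor q/2^{\nu-i}\rfloor$ for $0\le i\le\nu$. Then $j_0=1$, $j_\nu=q$, and $j_i=2j_{i-1}+\beta_i$ with $\beta_i\in\{0,1\}$. Denote the coordinates of $F$ by $u_{i-1},\xi_i,\eta_i$ for $1\le i\le\nu$, and set $u_\nu=0$.

Let $\omega=\exp(2\pi\sqrt{-1}/q)$. The map $D$ fixes each $u_{i-1}$, multiplies $\xi_i$ by $\omega^{j_{i-1}}$, and multiplies $\eta_i$ by $\omega^{2j_{i-1}}$. Define
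\begin{align*}
U^+&=\{\xi_i=u_{i-1},\ \eta_i=u_0\ \text{ for }1\le i\le\nu\},\\
U^-&=\{u_i=u_{i-1}+\xi_i+\beta_i\eta_i\ \text{ for }1\le i\le\nu\}.
\end{align*}
These subspaces have dimensions $\nu$ and $2\nu$.

A vector $x\in U^+$ is determined by $u_0,\dots,u_{\nu-1}$. With $z=\omega^t$, the condition $D^tx\in U^-$ reads
\[
u_i=(1+z^{j_{i-1}})u_{i-1}+\beta_iz^{2j_{i-1}}u_0,\qquad1\le i\le\nu.
\]
By induction, this is equivalent to
\[
u_i=(1+z+\dots+z^{j_i-1})u_0,\qquad1\le i\le\nu.
\]
Since $u_\nu=0$, a nonzero solution exists exactly when $1+z+\dots+z^{q-1}=0$, that is, when $q\nmid t$. The case $t=0$ gives $U^+\cap U^-=\{0\}$, and hence $F=U^+\oplus U^-$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $s\ge2$, $\kappa=\lfloor s^2/4\rfloor$, and let $q$ be an odd prime. There is an $(s,q)$--blind orthogonal system of order at most $2+4s^2(3\log_2q)^\kappa$ for which $\{0,\tau\}$ is observable whenever $\tau$ is an odd multiple of $q$.
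\end{lemma}
\begin{proof}
For each pair $a,b\ge1$ with $a+b\le s$, we build a block that defeats sets with $a$ even and $b$ odd instants. Take $F$, $D$ and $U^\pm$ from Lemma~\ref{lem:gadget}. Let $E$ be the tensor product of $ab$ copies of $F$, indexed by the cells $(i,j)$ of an $a\times b$ array, and let $\Delta=D^{\otimes ab}$. Then
\[
E=\bigoplus_{\varepsilon\in\{+,-\}^{a\times b}}\ \bigotimes_{i,j}U^{\varepsilon_{ij}}.
\]
Let $V^+$ be the sum of the summands whose array $\varepsilon$ has a row consisting of plus signs. Let $V^-$ be the sum of those whose array has a column consisting of minus signs. No array has both, so $V^+\cap V^-=\{0\}$.

The state space of the block is $E\oplus E$, regarded as a real Euclidean space of dimension $4(\dim F)^{ab}$. Its dynamics are $A=2O$, where $O(x,y)=(\Delta y,\Delta x)$ is orthogonal. Its sensor has orthonormal rows and kernel $V^+\times V^-$.

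If $\tau$ is an odd multiple of $q$, then $O^\tau(x,y)=(y,x)$. A state that is invisible at both $0$ and $\tau$ thus has $x,y\in V^+\cap V^-=\{0\}$. So $\{0,\tau\}$ is observable.

Now let $t_1,\dots,t_a$ be even and $t'_1,\dots,t'_b$ odd, with $t_i\not\equiv t'_j\pmod q$ for all $i,j$. Lemma~\ref{lem:gadget} provides nonzero vectors $x_{ij}\in F$ with
\[
D^{t_i}x_{ij}\in U^+,\qquad D^{t'_j}x_{ij}\in U^-.
\]
Put $x=\bigotimes_{i,j}x_{ij}\ne0$. The factors of $\Delta^{t_i}x$ in row $i$ all lie in $U^+$, so $\Delta^{t_i}x\in V^+$. The factors of $\Delta^{t'_j}x$ in column $j$ all lie in $U^-$, so $\Delta^{t'_j}x\in V^-$. Since
\[
O^{t_i}(x,0)=(\Delta^{t_i}x,0),\qquad O^{t'_j}(x,0)=(0,\Delta^{t'_j}x),
\]
the nonzero state $(x,0)$ is invisible at all $a+b$ instants.

Take the direct sum of these blocks over all pairs $(a,b)$. Add one block of order two that swaps and doubles its coordinates and measures the first. For this block, a set is observable exactly when it contains instants of both parities. The resulting system is $(s,q)$--blind, and $\{0,\tau\}$ is observable for it. There are fewer than $s^2$ pairs, each with $ab\le\kappa$, which gives the bound on the order.
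\end{proof}

\subsection{Proofs of Statements}

We use three consequences of the prime number theorem. For large $Z$, the interval $(Z,2Z]$ contains at least $Z/(2\ln Z)$ primes, and there are at most $2Z/\ln Z$ primes up to $Z$. The sum of $\ln q$ over the primes $q\le Z$ is asymptotic to $Z$.

All the systems below have $\sigma_{\min}(A)=2$. Once $s\ge r$, Theorem~\ref{thm:window}(i) therefore gives $4^{L_s-1}\le\Gamma_s<\infty$.

\subsubsection{Proof of Theorem~\ref{thm:perm}}

Put
\[
Z=\max\big\{s^3\theta^{-s}\ln n,\ \sqrt{n\ln n}\big\},
\]
so that $K=\lfloor n/(2rZ)\rfloor$. Since $K\ge1$, we have $2rZ\le n\le Z^2$, and hence $2r\le Z\le n$. For $n\ge n_0$, the number of primes in $(Z,2Z]$ is at least
\[
\frac Z{2\ln n}\ge\frac n{2Z}\ge K.
\]
Choose $K$ of them. Each chosen prime satisfies $q>r$ and $rq\le n$, so $q\ge s^3\theta^{-s}\ln(rq)$. Lemma~\ref{lem:random} gives an $s$--universal colouring $\chi_q$.

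The direct sum of the rings $\mathcal R(r,q,\chi_q)$ has order at most $2rZK\le n$. Pad it to order $n$. By Lemma~\ref{lem:rings}, it has sampling index $r$ and each ring is $(s,q)$--blind. Lemma~\ref{lem:crt} gives
\[
\ln L_s\ge\frac{2K\ln Z}{s^2}\ge\frac{K\ln n}{s^2},
\]
as required. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:step}}

Put $s=\mathrm I-1$, $Z=\sqrt{n\ln n}$ and $K=\lfloor n/(4Z)\rfloor$. For large $n$, choose $K$ primes in $(Z,2Z]$ as above. Form the rings $\mathcal R(2,q,\chi_q)$ with the colourings of Lemma~\ref{lem:runs}, and pad their direct sum to order $n$. By Lemmas~\ref{lem:crt} and~\ref{lem:rings}, the sampling index is $2$ and
\[
\ln L_s\ge\frac{K\ln n}{s^2}\ge\frac{\sqrt{n\ln n}}{8s^2}.
\]
This gives the stated bounds on $\Gamma_{\mathrm I-1}$.

If~\eqref{eq:ring} failed for $S=\{0,\dots,s\}$, then $s+1$ consecutive values of some $\chi_q$ would alternate. Hence $\Io\le s+1$. On the other hand, $\{0,\dots,s-1\}$ is not observable, by blindness. So $\Io=\mathrm I$. The bound on $\Gamma_{\Io}$ follows from Theorem~\ref{thm:window}(ii) and $L_{\Io}=\Io$. \hfill$\square$

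\subsubsection{Proof of Theorem~\ref{thm:threshold}}

Theorems~\ref{thm:window}(ii) and~\ref{thm:upper}(i) give
\begin{equation}\label{eq:master}
\ln\Gamma(n,r,s)\le6n\ln(2n)\,n^{\max\{4,\lfloor4n\theta^s\rfloor\}}.
\end{equation}
If $s\ge s_*$, then $n\theta^s\le1$, and (i) follows.

Under the hypothesis of (ii), the inequality $\theta^r\le1/e$ gives $n\theta^s\ge(\ln n)^7$ and $s\le s_*\le r\ln n$. For large $n$, the integer $K$ of Theorem~\ref{thm:perm} is then at least $(\ln n)^3/(4r^4)$. Hence $K/s^2\ge\ln n/(4r^6)$. Since permutation systems are integer systems, Theorem~\ref{thm:perm} proves (ii).

In (iii) we have $n\theta^s=n^{1-\alpha+o(1)}$ and $s=O(\ln n)$. The upper bound follows from~\eqref{eq:master}. Also $K=n^{\min\{1/2,\,1-\alpha\}+o(1)}$, and the lower bound follows from Theorem~\ref{thm:perm}. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:orth}}

For large $Z$, take the direct sum of the systems of Lemma~\ref{lem:tensor} over the primes $r<q\le Z$. Add one block whose dynamics are twice the cyclic shift of $r$ coordinates, with one coordinate measured. For this block, a set is observable exactly when it meets every residue class modulo $r$. So at least $r$ instants are needed.

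The product $\tau$ of the chosen primes is odd and coprime to $r$. Hence $\{0,\tau,\dots,(r-1)\tau\}$ is observable for every block, and the sampling index equals $r$.

The total order is at most
\[
r+\frac{2Z}{\ln Z}\Big(2+4s^2(3\log_2Z)^\kappa\Big)\le c_0Z(\ln Z)^{\kappa-1},
\]
where $c_0\ge1$ depends only on $s$. Choose $Z=n/(c_0(\ln n)^{\kappa-1})$. Then $Z\le n$, so the order is at most $n$, and we pad to order $n$. For large $n$, Lemma~\ref{lem:crt} gives
\[
\ln L_s\ge\frac2{s^2}\sum_{r<q\le Z}\ln q\ge\frac Z{s^2},
\]
where the sum runs over primes. This is the stated bound. \hfill$\square$

\section{Conclusions}\label{sec:concl}

The observability index in the lower a.s.\ stability condition of~\cite{Wu} can be replaced by the sampling index, but the stability constant may then become doubly exponential. For systems with entries in $\{0,\pm1,\pm2\}$ and fixed sampling index $r\ge2$, the least exponent that guarantees a constant $\exp(n^{O(1)})$ is
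\[
\frac{\ln n}{\ln\frac r{r-1}}+O(\ln\ln n).
\]
Between half of this threshold and the threshold itself, we determined the power of $n$ in the double exponential. Below half of the threshold, our bounds match for permutation systems. They also match, up to logarithmic factors in $\ln L_s$, for the windows of real systems when $s$ is fixed. For general integer systems in that range, the gap in Theorem~\ref{thm:threshold}(iii) remains open.

\end{document}
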